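# Sharp depth limits for analogue neural networks with correlated multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analogue neurons suffer from additive and multiplicative noise, and each kind can be private to a neuron or shared by a layer. For this model Semenova, Larger and Brunner found that the output variance stays bounded as layers are added, and that slopes below unity stop its growth. Here we determine how much of the *input* can survive, optimising over all weights of a network with $N$ layers of $I$ sigmoid neurons. The obstacle is uncorrelated additive noise combined with a fluctuating common gain $g$. If the effective slope is at most $\Lambda$ and $\mathrm E|\Lambda g|^{-\chi}=1$ for some $\chi>0$, with a slightly higher negative moment finite, then the greatest depth through which one bit can pass is of order $I^{\chi/2}$. For Gaussian gain and unrestricted weights this depth is of order $\sqrt I$, although removing either of the two noise sources makes it at least exponential. We find the exact constant when all four sources are present. In the same setting, the least mean squared error for a uniformly distributed analogue input is of order $\min(1,N/\sqrt I)$. We also find the exact leading term, a constant times $wd^2$, of the width needed to run a one-to-one threshold network of width $w$ and depth $d$ in $(1+o(1))d$ noisy layers. This holds when $w$ and $d$ are polynomially related and each gate has total integer weight at most $d^{1/3}$. All results concern large widths at fixed noise intensities.

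## I. Introduction

Analogue hardware evaluates a neural network with one physical element per neuron. It gains speed and energy efficiency, but fresh noise enters in every layer. A designer can respond by making the layers wider, and the basic question is how much width a given depth requires.

For independent noise the answer is very little. Redundancy and repeated restoration, as introduced by von Neumann [1], carry a bit through a chain whose width is only logarithmic in its depth [2,3]. The known impossibility results agree with this picture. Following Evans and Schulman [4], they bound the information lost per layer. The guaranteed loss is exponentially small in the width, both for Gaussian relays with a peak power constraint [5] and for noisy binary neurons [6]. Reference [6] also gives a first-order correction for rare flips of a whole layer.

Noise in hardware need not be independent, since the neurons of a layer often share a pump or a power supply. Semenova and co-workers therefore combined four sources: additive and multiplicative, each correlated or uncorrelated across a layer [7,8]. For nonlinear deep networks, Semenova, Larger and Brunner [8] found that the variance saturates with depth and does not accumulate when the slope is below unity. Semenova and Brunner [9] then suppressed the two uncorrelated sources by pooling, and the correlated additive source by subtracting a "ghost" neuron. A recent numerical study of depth and width treats uncorrelated noise [10]. These techniques leave the fourth source, a fluctuating common gain, in place. These works also give no bound that holds for all weights.

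Here we show that the fourth source changes the relation between depth and width from exponential to polynomial. A run of weak gains pushes the whole layer below its additive noise floor at once, and no later layer can undo this. Each of our bounds is matched by a construction.

We first bound the slope and obtain the exact power of the width, for every gain law that satisfies a moment condition (Theorem 1). We then allow arbitrary weights, for gains that can come close to zero, as the Gaussian gain of Ref. [8] can. We obtain the exact decay rate of one bit (Theorem 2) and the order of the best analogue accuracy (Theorem 3). For threshold networks with moderate integer weights, we obtain the exact worst-case width of fault-tolerant emulation at asymptotically unchanged depth (Theorem 4).

Several ingredients are classical. The equation for $\chi$ is that of Cramér, Kesten and Goldie [11,12]. For a single scalar map, power laws of this kind are familiar from on–off intermittency [13]. The critical gain in Theorem 4 is the outage threshold of a slowly fading channel [14]. We also use reference signals, orthogonal codes and the usual strong-converse argument [15], concatenated codes [16], and rollback to a checkpoint. The new points are optimality over all networks, and constructions that attain it with only one affine map and one sigmoid between consecutive injections of noise.

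## II. Noisy networks and their memory

### A. Networks and noise

A network has $N$ layers with at most $I$ neurons each, and only consecutive layers are connected:

$$
x_1=f(W^1u+b_1),\qquad x_{n+1}=f(W^{n+1}y_n+b_{n+1}). \tag{1}
$$

The sigmoid $f$ is nondecreasing and $C^2$, with limits $0$ and $1$. Its derivative attains its maximum $f'_{\max}$ at a point $x_*$. As in Ref. [8], neuron $i$ of layer $n$ emits

$$
y_{n,i}=g_n\,x_{n,i}\,(1+\tau\zeta_{n,i})+\sigma\xi_{n,i}+\nu\xi_n , \tag{2}
$$

where all $\zeta$ and $\xi$ are independent standard Gaussian variables. In the notation of Ref. [8], $\sigma^2=2D^U_A$, $\tau^2=2D^U_M$ and $\nu^2=2D^C_A$. We assume $\sigma>0$ unless stated otherwise.

The gains $g_n$ are independent copies of a variable $g$ with $\mathrm P(g=0)=0$, and are independent of the other noise. Reference [8] uses the *Gaussian gain*, with mean $1$ and variance $2D^C_M$. We call a gain *fading* if it has a bounded density $p$ that is continuous and positive at $0$. The Gaussian gain is fading for every $D_M^C>0$.

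The input $u$ is noiseless, and the readout is any noiseless function of $y_N$. In our constructions the readout only compares signs of linear combinations of $y_N$.

### B. Figures of merit

Reference [8] measures the ratio of the output's mean to its standard deviation. That ratio can stay large after the mean has ceased to depend on the input. We therefore use the total variation distance

$$
\Delta=\sup_{u,u'}\mathrm{TV}\big(\mathrm{law}(y_N\mid u),\ \mathrm{law}(y_N\mid u')\big). \tag{3}
$$

The infimum of the error probability for one equiprobable bit is $(1-\Delta)/2$. The *memory depth* $N^*$ of a class of networks is the largest $N$ at which some member has $\Delta\ge 1/2$.

A slope can be absorbed into the weights, so the two must be constrained together. We define the *effective slope* as

$$
f'_{\max}\ \max_{n\ge2}\ \max_i\Big[\Big(\sum_j|W^n_{ij}|\Big)^2+\tau^2\sum_j(W^n_{ij})^2\Big]^{1/2}. \tag{4}
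$$

For nonnegative weights, the bracket is the row-wise form of the factor by which Ref. [8] propagates earlier noise. For the symmetric network $W_{ij}=1/I$, the effective slope is $f'_{\max}(1+O(1/I))$.

## III. Depth at bounded slope

### A. Symmetric pools

Our building block combines the pooling and the subtraction of Ref. [9]. A *pool of size $m$* consists of two groups of $m$ neurons, with common states $x^+$ and $x^-$. Its amplitude is $a=x^+-x^-$. Its *reading* $Y$ is the difference between the average outputs of the two groups:

$$
Y=ga+\Big[\frac{2\sigma^2+\tau^2g^2\big((x^+)^2+(x^-)^2\big)}{m}\Big]^{1/2}Z, \tag{5}
$$

with $Z$ standard Gaussian. The correlated additive noise cancels. Since $g$ can be negative, we store a bit in the relative sign of two pools.

The sigmoid of Ref. [8] makes the effect of the gain easy to see. Drive the two groups with opposite multiples of the previous reading, at effective slope $\Lambda$, and neglect the uncorrelated noise. Then

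$$
a_{n+1}^{-2}=1+(\Lambda g_n)^{-2}a_n^{-2}.
$$

This is Kesten's recursion, whose stationary law has a power tail. One expects the bit to be lost when $|a_n|$ falls to $I^{-1/2}$. The next theorem confirms this and shows that no other wiring does better.

### B. The depth exponent

**Theorem 1.** *Consider networks of effective slope at most $\Lambda$, and let $I\to\infty$.*

*(a) If $\mathrm E\ln|\Lambda g|<0$, then $N^*=O(\ln I)$.*

*(b) Suppose that $|g|$ is not constant and that, for some $\chi,\eta>0$,*

$$
\mathrm E|\Lambda g|^{-\chi}=1,\qquad \mathrm E|g|^{-\chi-\eta}<\infty. \tag{6}
$$

*Then every such network has $\Delta\le 2\exp(-cN/I^{\chi/2})$, and a network of two symmetric pools has $\Delta\ge1-CN/I^{\chi/2}$. Hence $N^*\asymp I^{\chi/2}$.*

Here and below, $c$ and $C$ are positive constants that do not depend on $I$ or $N$.

The two parts are separated by the slope $\Lambda_c=\exp(-\mathrm E\ln|g|)$. For a positive nonconstant gain of unit mean, Jensen's inequality gives $\Lambda_c>1$. Slopes below unity then freeze the noise at the price of forgetting the input after logarithmically many layers.

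For the Gaussian gain, $\mathrm E|g|^{-q}$ is finite for $0\le q<1$ and diverges as $q\uparrow1$. By convexity, Eq. (6) has a root $\chi\in(0,1)$ for every $\Lambda>\Lambda_c$, and $\chi\to1$ as $\Lambda\to\infty$. For the log-normal gain $g=\exp(\sqrt{2D}\,\xi-D)$ and $\Lambda>e^D$, the root is

$$
\chi=\frac{\ln\Lambda}{D}-1 .
$$

The gain need not come close to zero. For example, part (b) applies when $g$ equals $0.9$ or $1.1$ with equal probability and $0.99^{-1/2}<\Lambda<1/0.9$.

## IV. Depth with arbitrary weights

We now remove the constraint on the weights. The impossibility bounds in this section therefore apply to every training method. Their proofs use only that $x_{n+1}$ is a function of $y_n$ with values in $[0,1]^I$.

### A. One bit

**Theorem 2.** *Let the gain be fading. Then $N^*\asymp\sqrt I$. If also $\nu>0$, then as $I\to\infty$, uniformly in $N$,*

$$
\sup_{\text{networks}}\Delta=\exp\Big[-(\kappa+o(1))\frac N{\sqrt I}\Big],\qquad \kappa=8\sqrt{2/\pi}\;\sigma\,p(0). \tag{7}
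$$

*In contrast, if $\sigma=0$ or $g\equiv1$, then $N^*\ge e^{cI}$ for large $I$.*

For the Gaussian gain,

$$
\kappa=\frac8\pi\sqrt{\frac{D_A^U}{D_M^C}}\ \exp\Big(-\frac1{4D_M^C}\Big). \tag{8}
$$

Among the sixteen combinations of the four noise sources of Ref. [8], the memory depth is thus polynomial exactly when $D^U_A$ and $D^C_M$ are both positive. The other two intensities do not enter $\kappa$.

### B. Analogue signals

**Theorem 3.** *Let the gain be fading and let $u$ be uniform on $[0,1]$. Over all networks and readouts $\hat u$,*

$$
\inf\ \mathrm E(\hat u-u)^2\asymp\min\big(1,\ N/\sqrt I\big). \tag{9}
$$

Measured against the intended signal, the best amplitude signal-to-noise ratio is therefore of order $I^{1/4}N^{-1/2}$ for $N\le\sqrt I$. Gain noise can be suppressed to any level by adding neurons. However, doubling this ratio costs a factor of order $16$ in width, compared with $4$ for averaging uncorrelated noise.

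### C. Computation

A *gate of weight at most $K$* is a Boolean function $\mathbf 1[\sum_jW_jz_j+b>0]$ with integer coefficients and $\sum_j|W_j|+|b|\le K$. A *target* is a noiseless network of such gates with $w$ inputs and $d$ layers of width $w$. Put

$$
G(t)=\mathrm P(|g|\le t),\qquad \theta=\sigma\sqrt{8w\ln2/I},\qquad \ell=\ln(wd). \tag{10}
$$

**Theorem 4.** *Suppose that $G(t)\sim\lambda t^\beta$ as $t\to0$, with $\lambda,\beta>0$. Let $d\to\infty$ with $\ell^2\le w$, $\ell=d^{o(1)}$ and $1\le K\le d^{1/(3\beta)}$. Let $I$ be such that $(1-G(\theta))^d\to q\in(0,1)$.*

*(a) If the target is one-to-one, every noisy network of width $I$ and depth $N\ge(1-o(1))d$ reproduces its output with probability at most $q+o(1)$ on a uniformly random input.*

*(b) For every target, some noisy network of width $I$ and depth $N=(1+o(1))d$ reproduces its output with probability at least $q-o(1)$ on every input.*

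The conditions on $\ell$ hold whenever $w$ and $d$ are polynomially related. For a fading gain, $\beta=1$ and $\lambda=2p(0)$, so the width required for success probability $q$ is

$$
I=(1+o(1))\,\frac{\pi\ln2}{4}\,\frac{\kappa^2\,w\,d^2}{\ln^2(1/q)}. \tag{11}
$$

For a Rayleigh-distributed gain, $\beta=2$ and the width is proportional to $wd$.

Part (a) would remain true if an ideal computer were placed between consecutive layers, and it applies to the identity map. Part (b) shows that plain sigmoid layers do as well, and can compute at no further leading-order cost. Almost all neurons hold an encoded checkpoint. The others compute, detect weak gains, and restart from the checkpoint after each one.

## V. Discussion and Conclusion

The bounded variance found in Ref. [8] is compatible with a complete loss of the input. In that model, with all four noise sources present, no choice of weights carries a bit beyond a depth of order $\sqrt I$. At a fixed effective slope the limit is lower still. Preserving information calls for slopes above $\Lambda_c$, and larger slopes give larger exponents.

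The constants matter. At the intensity $D_M^C=10^{-3}$ used in Ref. [8], Eq. (8) contains the factor $e^{-250}$, so Theorems 2–4 impose no practical restriction there. They are relevant to strongly fluctuating gains: at $D^C_M=D^U_A=0.1$ one has $\kappa\approx0.21$. The mechanism of Theorem 1 does not rely on such rare values of the gain. It acts for weak fluctuations too, when the slope is near $\Lambda_c$.

The constructions for Theorems 2–4 use arbitrarily large weights. We have not found the sharp constants in Theorems 1 and 3, and Theorem 4 does not cover targets with arbitrary real weights. All bounds assume that the whole signal passes through one gain per layer. Skip connections and separately powered groups of neurons fall outside this assumption, and are natural ways to try to evade the limits.

## VI. Methods

### A. Preliminaries

By adding unconnected neurons we may assume that every layer has exactly $I$ of them. Let $P_g^x$ be the law of a layer's output given its state $x$ and gain $g$, and let $P^x$ be its average over $g$. The *overlap* of two finite measures is the integral of the minimum of their densities. For probability measures it equals $1-\mathrm{TV}$.

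The largest total variation distance between two output laws of a Markov kernel is submultiplicative under composition (Dobrushin; see Ref. [5]). Hence

$$
\Delta\le\Big(\sup_{x,x'}\mathrm{TV}(P^x,P^{x'})\Big)^N, \tag{12}
$$

and the same principle applies to blocks of layers.

**Lemma 1.** *With $C_1=\sqrt{1+2\tau^2}/(2\sigma)$, we have $\mathrm{TV}(P^x_g,P^{x'}_g)\le C_1|g|\,\|x-x'\|_2$.*

*Proof.* Adding the common noise cannot increase the distance, so take $\nu=0$. The coordinates are then independent Gaussians with means $gx_i$ and variances $v_i=\sigma^2+\tau^2g^2x_i^2$. The Fisher information about $x_i$ is

$$
g^2/v_i+2\tau^4g^4x_i^2/v_i^2\le g^2(1+2\tau^2)/\sigma^2 .
$$

Differentiate the density along the segment from $x$ to $x'$, and bound the $L^1$ norm of the derivative by the Cauchy–Schwarz inequality. ∎

**Step neurons.** For Theorems 2–4 we construct networks of step neurons $\mathbf 1[v>0]$. Every neuron input $v$, and every linear form whose sign the readout uses, is almost surely nonzero. Replace the steps by $f$ and multiply all weights and biases by a factor tending to infinity. By induction on the layer, the states converge almost surely to those of the step network, and the readouts eventually agree. Sigmoid networks therefore approach the same performance.

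**Binary pools.** In a binary pool with input $v$, the two groups have states $\mathbf 1[v>0]$ and $\mathbf 1[v<0]$. Let $\epsilon_n=\prod_{k<n}\operatorname{sgn}g_k$. The *spin* of such a pool in layer $n$ is $s=\epsilon_n\operatorname{sgn}v$, and its *bit* is $(1+s)/2$. By Eq. (5),

$$
Y=g_n\epsilon_n(s+e),\qquad e\sim\mathcal N\big(0,h(g_n)^2/m\big),\qquad h(g)^2=2\sigma^2/g^2+\tau^2. \tag{13}
$$

The conditional law of $e$ does not depend on the states. Given the gains, the errors $e$ of all pools in all layers are therefore independent. A pool in layer $n+1$ with input $\sum_jc_jY_j$ has spin

$$
\operatorname{sgn}\sum_jc_j(s_j+e_j). \tag{14}
$$

In particular, a pool that copies a predecessor of size $m$ flips its spin with conditional probability $\pi_m(g)=\bar\Phi(\sqrt m/h(g))$, where $\bar\Phi$ is the standard Gaussian tail.

For a fading gain, substitute $g=t\sigma\sqrt{2/m}$. On $|g|\le1$ we have $\pi_m\le e^{-ct^2}$ and $\pi_m\to\bar\Phi(|t|)$. On $|g|>1$ we have $\pi_m\le e^{-cm}$. Since $\int\bar\Phi(1-\bar\Phi)\,dt=1/\sqrt\pi$, dominated convergence gives

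$$
\mathrm E\,\pi_m\le C/\sqrt m,\qquad \mathrm E\,\pi_m(1-\pi_m)\sim p(0)\,\sigma\sqrt{2/(\pi m)}. \tag{15}
$$

### B. Proof of Theorem 1

**Upper bounds.** Start two copies of a network from arbitrary states in layer $k$, with identical noise. Condition on all gains, and put $\delta_n^2=\max_i\mathrm E(x_{n,i}-x'_{n,i})^2$, so that $\delta_k\le1$.

The additive noise cancels in the difference of the copies. With $d_j=x_{n,j}-x'_{n,j}$, independence of the $\zeta_{n,j}$ gives

$$
\mathrm E\Big(\sum_jW_{ij}d_j(1+\tau\zeta_{n,j})\Big)^2=\mathrm E\Big(\sum_jW_{ij}d_j\Big)^2+\tau^2\sum_jW_{ij}^2\,\mathrm Ed_j^2 .
$$

By Minkowski's inequality and Eq. (4), $\delta_{n+1}\le|\Lambda g_n|\delta_n$. Also $\mathrm E\|x_n-x_n'\|_2\le\sqrt I\,\delta_n$. By Lemma 1, the conditional laws of the outputs of layer $n$, and hence of every later layer, are at distance at most

$$
C_1\Lambda^{-1}\sqrt I\ \prod_{j=k}^n|\Lambda g_j|. \tag{16}
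$$

Part (a) follows from the law of large numbers, with $k=1$ and $n=\lceil C\ln I\rceil$.

For (b), put $X_j=1/|\Lambda g_j|$. The bound (16) is at most $1/2$ once $\sum_{j=k}^n\ln X_j>b$, where $b=\frac12\ln I+C$. We estimate the waiting time for such a window by the standard change of measure.

Run the random walk with steps $\ln X_j$, and restart it at $0$ whenever a step lands outside $(0,b]$. By Jensen's inequality its drift is negative. The mean length of a cycle is therefore bounded independently of $b$.

Now reweight the law of each step by $X^\chi$. Under the new law, the steps have positive mean and finite variance, so the walk stays positive forever with some probability $\pi_0>0$. Lorden's inequality [17] states that, for independent copies of a step $S$ with positive mean, the mean overshoot over any level is at most $\mathrm ES_+^2/\mathrm ES$. Thus, with new probability at least $\pi_0/2$, a cycle ends in $(b,b+C]$. Under the original law this event has probability at least $(\pi_0/2)e^{-\chi(b+C)}\ge cI^{-\chi/2}$.

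By Wald's identity, the mean time until a cycle ends above $b$ is $O(I^{\chi/2})$. A block of $N_0=\lceil CI^{\chi/2}\rceil$ layers therefore contains a suitable window with probability at least $1/2$. Any two output laws of the block are then at distance at most $3/4$. This gives $\Delta\le(3/4)^{\lfloor N/N_0\rfloor}$.

**Construction.** Use two pools of size $m=\lfloor I/4\rfloor$. In each, set $x^\pm=f(x_*\pm\omega Y)$, where $Y$ is the previous reading of the same pool. Choose $\omega$ so that the effective slope $2\omega f'_{\max}\sqrt{1+\tau^2/(2m)}$ equals $\Lambda$. The first layer gives both pools amplitudes of modulus at least $1/2$, with the input bit as their relative sign. It suffices to show that each pool keeps its sign, up to the common factor $\prod_k\operatorname{sgn}g_k$, except with probability $CN/I^{\chi/2}$.

Define

$$
\psi(v)=f\big(x_*+\Lambda v/(2f'_{\max})\big)-f\big(x_*-\Lambda v/(2f'_{\max})\big).
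$$

This function is odd and nondecreasing, and $\psi(v)=\Lambda v+O(v^2)$ near $0$. Hence $1/\psi(v)\le C+1/(\Lambda v)$ for all $v>0$. After removing the initial sign and the factor $\epsilon_n$, Eq. (5) gives

$$
a_{n+1}=\psi(|g_n|a_n+\tilde e_n),\qquad|\tilde e_n|\le\rho\,(1+|g_n|)(1+|Z_n|),\qquad\rho=C/\sqrt I .
$$

The term $\tilde e_n$ includes the $O(1/I)$ correction in $\omega$.

We may assume $\eta\le1$. Let $A\ge1$ be a large constant, and put

$$
r_n=1/a_n,\qquad t_n=A\rho r_n,\qquad H_n=(1+1/|g_n|)(1+|Z_n|),\qquad\varepsilon_n=t_nH_n/A .
$$

By Eq. (6), $\mathrm EH^{\chi+\eta}<\infty$. Call the process *alive* at $n$ if $t_k<1$ for $k\le n$ and $\varepsilon_k\le1/2$ for $k<n$. If it is alive at $n$ and $\varepsilon_n\le1/2$, then $|\tilde e_n|\le\varepsilon_n|g_n|a_n$. The sign is then kept, and

$$
r_{n+1}\le C+r_nX_n(1+2\varepsilon_n). \tag{17}
$$

Consider the nondecreasing function

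$$
U(t)=\int_0^{\min(t,1)}v^{\chi-1}(1-v^\eta)\,dv .
$$

Set $U_n=U(t_n)$ while the process is alive and $U_n=U(1)$ afterwards. We bound the expected increment from an alive state $t=t_n$ in three steps.

*Gain.* The function $U$ is concave in the variable $t^\chi$, and $\mathrm EX^\chi=1$. On $\{X<1\}$, the gap between its tangent at $t^\chi$ and its value at $(tX)^\chi$ is

$$
\frac{t^{\chi+\eta}}{\chi+\eta}\Big[X^{\chi+\eta}-1-\Big(1+\frac\eta\chi\Big)(X^\chi-1)\Big]>0 .
$$

Since $\mathrm P(X<1)>0$, we get $\mathrm EU(tX)\le U(t)-c\,t^{\chi+\eta}$, with $c$ independent of $A$.

*Uncorrelated noise.* For $\varepsilon\le1/2$,

$$
U(tX(1+2\varepsilon))-U(tX)\le C(tX)^\chi\varepsilon^\eta .
$$

Also $\mathrm P(\varepsilon>1/2)\le C(t/A)^{\chi+\eta}$. Since $X\le H/\Lambda$, these two effects add at most $CA^{-\eta}t^{\chi+\eta}$ to the expectation, with $C$ independent of $A$. For large $A$, the negative term from the first step absorbs this.

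*Saturation.* The constant in Eq. (17) raises the argument of $U$ by $CA\rho$. For fixed $A$, this raises $U$ by at most $C\rho^\chi$ if $\chi\le1$, and by at most $C\rho^\chi(1+(r_nX)^{\chi-1})$ if $\chi>1$.

In the second case $\mathrm EX^{\chi-1}<1$. By dominated convergence, we can take $A$ so large that

$$
\mathrm E\big[X(1+\min(1,2H/A))\big]^{\chi-1}<1 .
$$

Let $\mu_n=\mathrm E[r_n^{\chi-1};\text{alive at }n]$. Equation (17) then gives $\mu_{n+1}\le(1-c)\mu_n+C$, so $\mu_n$ is bounded.

In both cases $\mathrm EU_{n+1}\le\mathrm EU_n+C\rho^\chi$, and $U_1\le C\rho^\chi$. The process is therefore alive at $N+1$ except with probability $CN\rho^\chi$. On that event the last reading has the correct sign. ∎

### C. Proof of Theorem 2

**Construction.** Take two binary pools of size $m=\lfloor I/4\rfloor$, each copying its predecessor, and store the bit in the product of their spins. The product flips independently in each layer with probability $2\,\mathrm E\pi_m(1-\pi_m)$. By Eq. (15),

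$$
\Delta\ge\big(1-4\,\mathrm E\pi_m(1-\pi_m)\big)^N=\big(1-(\kappa+o(1))/\sqrt I\big)^N .
$$

If $\sigma=0$ or $g\equiv1$, then $h$ is constant and $\pi_m\le e^{-cI}$. This proves the last assertion of the theorem.

**Order of magnitude.** By Lemma 1, $\mathrm{TV}(P_g^x,P_g^{x'})\le1/2$ whenever $|g|\le1/(2C_1\sqrt I)$. For a fading gain, Eq. (12) yields

$$
\Delta\le(1-c/\sqrt I)^N. \tag{18}
$$

**Exact constant.** Let $\nu>0$. By Eq. (12), it suffices to show that $P^x$ and $P^{x'}$ have overlap at least $(\kappa-o(1))/\sqrt I$, uniformly in $x$ and $x'$.

Let $\bar x$ be the mean of the entries of $x$, and put $a=(x-\bar x\mathbf 1)/\sqrt I$. Then $\|a\|_2\le1/2$. Define $a'$ likewise. Fix $R$, and consider gains $g=t/\sqrt I$ with $|t|\le R$.

Deleting the uncorrelated multiplicative noise changes $P^x_g$ by a relative entropy $O(Ig^4)$. By Pinsker's inequality, this is $O(I^{-1/2})$ in total variation. Deleting the term $g\bar x\mathbf 1$ amounts to shifting $\nu\xi_n$ by at most $R/\sqrt I$, and also costs $O(I^{-1/2})$. What remains is $ta+\sigma\xi$ plus the common additive noise. Dropping the common noise can only decrease the overlap.

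The components orthogonal to a plane containing $a$ and $a'$ are now independent of the rest and have the same law in both cases. The overlap is therefore at least $I^{-1/2}\big(p(0)\,O_R(a,a')-o(1)\big)$, where

$$
O_R(a,a')=\int_{\mathbb R^2}\min\Big(\int_{-R}^R\phi_2(y-ta)\,dt,\ \int_{-R}^R\phi_2(y-ta')\,dt\Big)dy .
$$

Here $\phi_k$ is the centred Gaussian density on $\mathbb R^k$ with covariance $\sigma^2\mathrm{Id}$.

Choose lines through the origin containing $a$ and $a'$, and let $z$ and $z'$ be the signed distances from $y$ to them. As $R\to\infty$, the first inner integral increases to $\phi_1(z)/\|a\|_2\ge2\phi_1(z)$, read as $+\infty$ if $a=0$. The second behaves likewise.

If the lines coincide, then $O_\infty=\infty$. Otherwise $dy\ge dz\,dz'$, and

$$
O_\infty\ge2\iint\phi_1\big(\max(|z|,|z'|)\big)\,dz\,dz'=16\int_0^\infty r\phi_1(r)\,dr=8\sqrt{2/\pi}\,\sigma .
$$

Each $O_R$ is continuous on the compact set $\|a\|_2,\|a'\|_2\le1/2$. For $\varepsilon>0$, the open sets $\{O_R>8\sqrt{2/\pi}\,\sigma-\varepsilon\}$ increase with $R$ and cover this set. One of them therefore covers it, which gives the required uniform bound. ∎

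### D. Proof of Theorem 3

For $u\in[0,1/2]$ and any real $\hat u$, we have $(\hat u-u)^2+(\hat u-u-\frac12)^2\ge\frac18$. The output laws for $u$ and $u+\frac12$ have overlap at least $1-\Delta$. Hence $\mathrm E(\hat u-u)^2\ge(1-\Delta)/16$, and Eq. (18) gives the lower bound.

For the upper bound we may assume that $I$ is large and $N\le\sqrt I$, since otherwise a constant readout suffices. We transmit the first $J=\lceil\frac14\log_2I\rceil$ binary digits of $u$. For almost every $u$, the spin of digit $j$ equals

$$
\sum_{k=1}^{2^j-1}(-1)^{k-1}\operatorname{sgn}(u-k2^{-j}).
$$

In layer 1, give each sign in this sum a pool of size $\lfloor4^{-j}I/4\rfloor$. In layer 2, a pool of size $\lfloor2^{-j}I/4\rfloor$ receives the alternating sum of their readings, and later layers copy this pool. If $N=1$, the readout forms the sum itself. A reference pool of size $\lfloor I/4\rfloor$ starts with spin $+1$ and is copied throughout. Every layer has at most $I$ neurons. The readout recovers each digit by comparing its sign with that of the reference.

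The error in the alternating sum has variance at most $8^{j+1}h^2/I$. By Eq. (15), digit $j$ is wrong at the output with probability at most $C8^{j/2}N/\sqrt I$. Minkowski's inequality gives

$$
\big(\mathrm E(\hat u-u)^2\big)^{1/2}\le2^{-J}+C\sum_{j\ge1}2^{-j}8^{j/4}\big(N/\sqrt I\big)^{1/2}\le C\big(N/\sqrt I\big)^{1/2}. \qquad ∎
$$

### E. Proof of Theorem 4

The assumptions give $\theta\asymp d^{-1/\beta}$ and $w\to\infty$. For fixed $\gamma>0$ and $N\sim d$, they also give $(1-G(\gamma\theta))^N\to q^{\gamma^\beta}$. We fix $\delta\in(0,1/4)$ and let $\delta\to0$ at the end.

#### Part (a)

Condition on the gains, and suppose that some layer has $|g|\le(1-\delta)\theta$. Regard the common additive noise of this layer as part of the later processing. We compare $P^x_g$ with the law $Q$ of $I$ independent $\mathcal N(g/2,\sigma^2)$ variables.

Put $a_i=g(x_i-\frac12)/\sigma$ and $r_i=\tau^2g^2x_i^2/\sigma^2$. Under $P^x_g$, the log-likelihood ratio is

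$$
\sum_i\Big(\tfrac12\big[a_i^2+r_iZ_i^2-\ln(1+r_i)\big]+a_i\sqrt{1+r_i}\,Z_i\Big),
$$

with independent standard Gaussians $Z_i$. We have $\frac12\sum a_i^2\le(1-\delta)^2w\ln2$ and $\sum r_i^2=O(I\theta^4)=o(w)$. The mean is thus at most $((1-\delta)^2+o(1))w\ln2$, and the variance is $O(w)$. By Chebyshev's inequality, the likelihood ratio exceeds $2^{(1-\delta)w}$ with probability $O(1/w)$, uniformly in $x$.

Let $\varphi_u(y)$ be the probability that the remaining layers and the readout turn $y$ into the target's output for input $u$. The target is one-to-one, so $\sum_u\varphi_u\le1$. The conditional success probability is therefore at most

$$
O(1/w)+2^{-w}\,2^{(1-\delta)w}\int\sum_u\varphi_u\,dQ=o(1).
$$

The probability that no such layer exists is at most $q^{(1-\delta)^\beta}+o(1)$. This proves (a).

#### Part (b)

All pools are binary. *Step $n$* is the passage from layer $n$ to layer $n+1$.

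**1. Gates.** A reference pool, with reading $Y_0$ and error $e_0$, starts with spin $+1$ and is copied throughout. A gate $\mathbf 1[\sum W_jz_j+b>0]$ is realised by a pool with input

$$
\sum_jW_jY_j+\Big(\sum_jW_j+2b-1\Big)Y_0 .
$$

Without errors, the sum in Eq. (14) is the odd integer $2(\sum W_jz_j+b)-1$. All our gates have weight at most $4K$, so the absolute values of the coefficients sum to at most $9K$. A gate is therefore evaluated correctly if the reference spin is $+1$ and all errors involved are smaller than $1/(9K)$ in modulus. We call a step *exact* if all gates are evaluated correctly in it.

**2. The checkpoint.** Let $M$ be the power of two in $[2\ell,4\ell)$. The Reed–Solomon code of length $M$ and dimension $k=M-2\lceil\delta M\rceil$ over the field with $M$ elements corrects $\lceil\delta M\rceil$ symbol errors. It has polynomial-time encoding and decoding algorithms [18], and hence layered AND/OR/NOT circuits of fan-in two and size $M^{O(1)}$.

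Split a $w$-bit word into $J=\lceil w/(k\log_2M)\rceil$ blocks, padding the last with zeros, and encode each block. Replace each code symbol $a$ by row $a$ of an $M\times M$ Hadamard matrix $(H_{ai})$. The resulting $JM^2$ spins are held by pools that we call the *store*.

The store is read only by *detectors*. For each symbol position and each row $a'$, a detector pool has input

$$
M^{-1}\sum_iH_{a'i}Y_i-(1-2\delta)Y_0,
$$

where the $Y_i$ are the $M$ readings at that position. Put $\bar e_{a'}=M^{-1}\sum_iH_{a'i}e_i$. Call a position that should hold row $a$ *good* if $\bar e_a>-\delta$ and $\bar e_{a'}<1-3\delta$ for all $a'\ne a$.

If $|e_0|\le\delta$, then $(1-2\delta)(1+e_0)$ lies in $[1-3\delta,1-\delta]$. By orthogonality of the rows, exactly the right detector then fires at each good position that holds its intended row.

**3. The alarm.** For a level $t_*$ fixed below, step $n$ is an *alarm* if $|Y_0|<t_*$ in layer $n$. Two pools have inputs $Y_0-t_*$ and $Y_0+t_*$. Suppose that the reference spin is $+1$ and $|e_0|\le\delta$. Without an alarm both of their bits are $1$. With an alarm exactly one is. The NAND of these two bits is thus the alarm indicator.

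**4. The schedule.** Encoding and decoding run as pipelines. Every layer contains every level of both circuits, and level $j+1$ in layer $n+1$ reads level $j$ in layer $n$. Pad both circuits to a common depth $T$, with $2\le T\le\ell^C$.

- The encoder reads a $w$-bit register $\mathsf X$. Its last level is the store.
- The decoder's first level consists of the detectors and the two alarm pools. Its last level holds a decoded word $\hat{\mathsf X}$ and the delayed alarm indicator $\mathsf V$.

Put $T_0=2T+1$ and $P=\lceil\ell\rceil(T_0+1)$. Divide the steps into periods of length $P$. The last $T_0+1$ steps of each period are idle, and every other step executes one layer of the target. The network ends when all $d$ layers have been executed, so $N=(1+o(1))d$.

Let $z_n$ be the state that the target reaches in layer $n$ under this schedule, with $z_n=u$ for $n\le1$. Write $z_{n+1}=F_n(z_n)$, where $F_n$ is the identity or a layer of the target. With two further $w$-bit registers $\mathsf A$ and $\mathsf B$, the update rules are

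$$
\begin{aligned}
\mathsf A_{n+1}&=\hat{\mathsf X}_n\wedge\mathsf V_n,\\
\mathsf B_{n+1}&=F_{n-T_0}(\mathsf A_n+\mathsf B_n)\wedge\neg\mathsf V_n,\\
\mathsf X_{n+1}&=\begin{cases}\mathsf A_n\vee\mathsf B_n&\text{if step $n$ ends a period,}\\F_n(\mathsf X_n)&\text{otherwise.}\end{cases}
\end{aligned} \tag{19}
$$

Each bit of $\mathsf B$ is the single gate $\mathbf 1[\sum W_j(\mathsf A_j+\mathsf B_j)+b-2K\mathsf V>0]$, of weight at most $4K$. It vanishes whenever $\mathsf V=1$. Initially $\mathsf X_1=\mathsf B_1=u$ and $\mathsf A_1=0$, and the decoder contains no alarm. The other initial bits are arbitrary constants.

The intended contents of layer $n$ are

$$
\mathsf X_n=z_n,\qquad\mathsf A_n+\mathsf B_n=z_{n-T_0},\qquad\text{store}=\text{code of }z_{n-T}\quad(n>T). \tag{20}
$$

If step $n$ ends a period, then $z_{n+1}=z_{n-T_0}$. Overwriting $\mathsf X$ at that step is therefore consistent with Eq. (20).

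**5. Pool sizes.** Apart from the reference and the store, there are $S\le w\ell^C$ *working* pools. Give the reference, each working pool and each store pool the respective sizes

$$
m_0=\Big\lfloor\frac{\delta I}2\Big\rfloor,\qquad m=\Big\lfloor\frac{\delta I}{2S}\Big\rfloor,\qquad m_1=\Big\lfloor\frac{(1-2\delta)I}{2JM^2}\Big\rfloor .
$$

The width is then at most $I$. Since $I/w\asymp d^{2/\beta}$, we have $m\ge d^{2/\beta-o(1)}\ge K^2\ell^2$ and $m_1\to\infty$. Since $w\ge\ell^2$, we have $J\to\infty$, and

$$
Mm_1=(1+o(1))(1-2\delta)^2\,\frac{I\log_2M}{2w}. \tag{21}
$$

Finally, set $t_*=K\ell\sigma/\sqrt m$, $\gamma=(1-3\delta)^{-2}$ and $R=2T+P+1$. Then $R=d^{o(1)}$, and the bound on $K$ gives $G(2t_*)\le d^{-2/3+o(1)}$.

**6. Four events.**

(E1) *Every layer has $|g_n|>\gamma\theta$.* The probability of this event tends to $q^{\gamma^\beta}$.

(E2) *The layers with $|g_n|\le2t_*$ are more than $R$ away from each other and from both ends of the network.* This fails with probability at most $NR\,G(2t_*)^2+2(R+1)G(2t_*)=o(1)$.

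(E3) *In every layer with $|g_n|\ge t_*/2$, the reference and all working pools have $|e|<1/(9K)$.* By Eq. (13), these errors have variance at most $(8+\tau^2)/(K\ell)^2$. The failure probability is at most $2N(S+1)e^{-c\ell^2}=o(1)$.

(E4) *In every layer with $|g_n|>\gamma\theta$, we have $|e_0|\le\delta$ and, if $n>T$, at most $\delta M$ positions of each block fail to be good.* In such a layer,

$$
h^2\le(1+o(1))\frac{I}{4\gamma^2w\ln2}.
$$

The error $e_0$ thus has variance $O(1/w)$. The condition on $e_0$ fails somewhere with probability at most $2Ne^{-cw}=o(1)$.

By Eq. (21), each $\bar e_{a'}$ has inverse variance

$$
Mm_1/h^2\ge(2-o(1))\,\gamma^2(1-2\delta)^2\ln M .
$$

By the Gaussian tail bound, a position fails to be good with probability at most

$$
\varepsilon_M=M^{-\delta^2+o(1)}+M^{\,1-(1-2\delta)^2/(1-3\delta)^2+o(1)}\longrightarrow0 .
$$

Given the gains, the positions are independent. A block therefore has more than $\delta M$ such positions with probability at most $2^M\varepsilon_M^{\delta M}\le e^{-M}\le(wd)^{-2}$. A union bound over the $JN$ pairs of a block and a layer shows that (E4) fails with probability $o(1)$.

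All four events hold together with probability $q^{\gamma^\beta}-o(1)$.

**7. Correctness.** Assume (E1)–(E4). The reference spin is then always $+1$. A step without an alarm has $|g_n|\ge t_*/2$, so it is exact by (E3). An alarm has $|g_n|\le2t_*$, so the alarms are separated as in (E2). Equation (20) holds up to and including the layer of the first alarm.

Suppose that step $n$ is an alarm and that the store of layer $n$ is correct. The gates of layer $n+1$ may take arbitrary values. However, the two alarm pools are correct, and the detectors are correct at all but $\delta M$ positions of each block. All steps before the next alarm are exact, so

$$
\hat{\mathsf X}_{n+T}=z_{n-T},\qquad\mathsf V_{n+T}=1 .
$$

Whatever the registers held before, Eq. (19) now gives

$$
\mathsf A_{n+T+1}+\mathsf B_{n+T+1}=z_{n-T}=z_{(n+T+1)-T_0}.
$$

From layer $n+T+1$ up to the next alarm, $\mathsf V=0$, so $\mathsf A+\mathsf B$ stays correct. A period ends within $P$ steps, which restores $\mathsf X$. After $T$ further steps the store is correct as well. Thus Eq. (20) holds again from layer $n+R$, which precedes the next alarm and the end of the network.

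By induction over the alarms, $\mathsf X_N$ is the target's output. By (E2) and (E3), the readout recovers it by comparing the sign of each reading with that of $Y_0$. Letting $\delta\to0$ sufficiently slowly makes $\gamma\to1$ and proves (b). ∎
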